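# Worst-Case Energy Barriers in Piecewise Constant Reconstruction From Three Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**—The convergence speed of simulated annealing and of stochastic continuation is set by the energy barriers of the cost function. We determine, up to a factor $\ln^2 n$, how high these barriers can be when an $n\times n\times n$ volume is reconstructed from a few projections with a Potts prior and single-voxel moves. The number of gray levels, the smoothing parameter and the noise variance are held fixed. With two axis-parallel projections, the barriers are $O(n^2)$. With any linear operator that has $O(n^2)$ rows and columns of bounded norm, they are $O(n^{8/3})$. Three axis-parallel projections attain the exponent $8/3$: we construct a binary object, made of four drilled cubes, whose barrier is $\Omega(n^{8/3}/\ln^2 n)$ with high probability under Gaussian noise. If the noise variance is small enough and no measurement error exceeds a quarter of a gray level, this object is the unique global minimum, and the convergence speed exponent of stochastic continuation with monotone cooling is $O(n^{-8/3}\ln^2 n)$. In that regime, the lower bound withstands the relaxed potentials, the logarithmic distortion and the locally bounded state space used by Robini, Lachal and Magnin.

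**Index Terms**—Continuation methods, discrete tomography, energy barriers, Potts model, simulated annealing.

## I. INTRODUCTION

Consider the recovery of a piecewise constant volume $x^0$ on the lattice $V=\{1,\dots,n\}^3$ from $K$ projections $d^k=\mathcal H^{(k)}x^0+\eta^k$, where $\mathcal H^{(k)}$ is linear and $\eta^k$ is noise. After rescaling, the voxels take their values in

$$\Lambda=\{0,a,2a,\dots,1\},\qquad a=1/(L-1),\quad L\ge2 .$$

Robini, Lachal and Magnin [1] estimate $x^0$ by minimizing over $E=\Lambda^V$ the energy

$$U(x)=\lambda\Phi(x)+\sum_{k=1}^K\sigma_k^{-2}\big\|\mathcal H^{(k)}x-d^k\big\|_2^2,\qquad \Phi(x)=\sum_{\{v,w\}}\phi\Big(\frac{x_v-x_w}{|v-w|}\Big).\tag{1}$$

Here $\lambda>0$, the last sum runs over the pairs of the 26-neighbor system, and $|v-w|$ is the Euclidean distance.

We call $\phi$ *admissible* if it is even, is nondecreasing and concave on $\mathbb R_+$, and satisfies $\phi(0)=0$ and $\phi(1)=1$. The target in [1] is the Potts potential $\phi(t)=\mathbb 1_{\{t\ne0\}}$. It is approached through the relaxed potentials

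$$\phi_r(t)=\frac{|t/t_r|}{(1+|t/t_r|)^r},\qquad 0\le r<1,\tag{2}$$

where, as in the experiments of [1], $t_r$ is fixed by $\phi_r(1)=1$. All these potentials are admissible, and $\phi_0(t)=|t|$ is convex.

Stochastic continuation (SC) is annealing in which $r$ increases as the temperature decreases. It is proved in [1] that suitably cooled SC fails after $N$ steps with probability $N^{-1/D_U+o(1)}$, where $D_U$ is the difficulty of the target energy. Later work weakened the hypotheses [2], [3]. By results of Catoni [4] and Trouvé [5], monotone cooling cannot improve the exponent. The strength of the guarantee thus depends on the size of $D_U$, and hence on the barriers of (1). Their growth with $n$ is not estimated in [1], and it is the subject of this paper.

Barriers are well understood for bounded short-range interactions. Sweeping a plane across the lattice gives the surface order $n^2$, which is attained by the Ising and Potts models [6]–[8]. This argument fails for (1), because a partly swept volume need not fit the data.

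Several neighboring results are known. Deciding whether three axis-parallel projections come from a binary volume is NP-complete [9]. The moves needed to connect three-way tables with equal line sums can be arbitrarily complicated [10]. Exponential time lower bounds for annealing have been proved for the independent set problem [11]. Potts and total variation reconstruction from few views are studied in [12] and [13]. None of these works estimates the barriers of (1). To our knowledge, no general bound below the volume order $n^3$ was available, nor any example above the surface order.

Our first contribution is an upper bound for every linear operator: $m$ measurements create barriers of order at most $m^{1/3}n^2+m$. For a fixed number of projections this is $n^{8/3}=|V|^{8/9}$.

Our second and main contribution is that this exponent is exact for three axis-parallel projections, although two such projections only give the surface order. For small noise, the true object in our example is the unique global minimum. The example therefore concerns the optimization method and not the quality of the estimator.

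We borrow several ideas. The upper bound uses the fact that a vertex of a polytope with few equality constraints has few fractional coordinates, as in [14] and [15]. Its factor $m^{1/3}$ is the one found in the sweepout estimates of Gromov and Guth [16]. The example uses empty lines to force empty voxels, a standard device for three-way tables [9], [10]. It also uses a comparison of forces with cuts in the spirit of [17], and a random embedding of $\ell^2$ into $\ell^1$ in the spirit of [18].

Section II gives the upper bounds, and Section III describes the example. Section IV draws the consequences for SC. The proofs are in the appendices. The letters $c,C$ denote positive absolute constants, and $c_L,C_L$ denote positive constants that depend only on $L$.

## II. UPPER BOUNDS ON THE BARRIERS

A *path* is a sequence of configurations in which consecutive terms differ in at most one voxel. The communication height $H_U(x,y)$ is the minimum, over all paths from $x$ to $y$, of the largest energy on the path. Let $U_{\min}$ be the minimum of $U$ and $E_{\min}$ the set of its minimizers. The *barrier* and the *difficulty* of $U$ are

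$$B_U=\max_{x,y\in E}\big(H_U(x,y)-\max\{U(x),U(y)\}\big),$$

$$D_U=\max_{x\notin E_{\min}}\ \min_{y\in E_{\min}}\frac{H_U(x,y)-U(x)}{U(x)-U_{\min}} .$$

The relaxation time of the Metropolis chain at inverse temperature $\beta$ is $e^{\beta B_U}$, up to factors independent of $\beta$ [19]. When the minimizer is unique, $B_U$ is also the critical constant for logarithmic cooling [20].

The role of $D_U$ is as follows. Put $\mathcal M(N)=\max_x\mathbb P(X_N\notin E_{\min}\mid X_0=x)$. For simulated annealing, and for any SC algorithm that satisfies the hypotheses of [1, Th. 1], we have

$$\lim_{N\to\infty}\frac{1}{\ln N}\,\ln\inf_{\beta_1\le\dots\le\beta_N}\mathcal M(N)=-\frac1{D_U}\tag{3}$$

whenever $D_U>0$ (see [4], [5] and [1, Sec. II]).

Let $\mathcal H$ be the operator obtained by stacking the $\mathcal H^{(k)}$, let $m$ be its rank, and set

$$\zeta=\max_{v\in V}\sum_k\sigma_k^{-2}\big\|\mathcal H^{(k)}\mathbb 1_{\{v\}}\big\|_2^2 .$$

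The next two results are proved in Appendix I.

**Theorem 1:** For any linear operators, any data and any admissible $\phi$,

$$B_U\le C\lambda\,(m+2)^{1/3}n^2+2(m+2)\zeta .$$

**Proposition 1:** If, in addition, each measurement involves the voxels of only one slice $\{v_3=\text{const}\}$, then $B_U\le(44\lambda+\zeta)n^2$.

Proposition 1 covers two axis-parallel projections. We now show that the third one changes the exponent.

## III. A HARD OBJECT FOR THREE PROJECTIONS

From now on, $\mathcal Hx$ is the vector of the $3n^2$ sums of $x$ along the axis-parallel lines of $V$. We take $\sigma_1=\sigma_2=\sigma_3=\sigma$ and $d=\mathcal Hx^0+\eta$. Theorem 1 then gives $B_U\le C(\lambda n^{8/3}+\sigma^{-2}n^2)$.

### A. Main Result

**Theorem 2:** For each $L\ge2$ there is $c_L>0$ such that the following holds for all large $n$, with

$$b_n=c_L\,n^{8/3}/\ln^2n .$$

There are binary volumes $x^0$ and $x^1$ with $\mathcal Hx^0=\mathcal Hx^1$ such that, for every admissible $\phi$, all $\lambda,\sigma>0$ and every $\eta$:

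1) We have
$$H_U(x^0,x^1)-\max\{U(x^0),U(x^1)\}\ \ge\ \lambda b_n-C\lambda^2\sigma^2n^2-2\sigma^{-2}\|\eta\|_2^2 .$$

2) Suppose that
$$\lambda\sigma^2\le c_0a\quad\text{and}\quad\|\eta\|_\infty\le a/4,\tag{4}$$
where $c_0>0$ is an absolute constant. Then $x^0$ is the unique global minimum of $U$, and
$$0<U(x^1)-U(x^0)\le\lambda,\qquad H_U(x^0,x^1)-U(x^1)\ge\lambda b_n .$$
In particular, $D_U\ge b_n$.

For Gaussian noise of variance $\sigma^2$, we have $\sigma^{-2}\|\eta\|_2^2\le4n^2$ with probability tending to one. Part 1 then gives $B_U\ge\lambda b_n/2$ if $\sigma$ is fixed, $\lambda$ is bounded below, and $\lambda=O(\ln n)$. This range contains both the threshold of [1, Prop. 6] and the constant $\lambda$ used in the experiments of [1].

### B. Construction

The construction has four parameters.

- The integer $p$ is a large absolute constant divisible by 4. It is fixed in Appendix II.
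- The numbers $1/\kappa$ and $\Delta\ge4$ are powers of two that depend only on $L$. They are fixed in Appendix III.
- The integer $s$ is the largest power of two such that $2p\kappa s^3+2\le n$.

We put $M=\kappa s^2$ and $\nu=pMs$. For large $n$, $M$ is an integer and $\Delta$ divides $s$.

*1) Octants, Blocks and Cells:* Let

$$I_-=\{n-2\nu,\dots,n-\nu-1\},\qquad I_+=\{n-\nu+1,\dots,n\}.$$

The eight cubes $I_\pm\times I_\pm\times I_\pm$ are the *octants*. The sign of an octant is the product of its three signs. No pair of neighbors joins two different octants.

Cut $I_\pm$ into $Ms$ intervals of length $p$, indexed by a set $X_\pm$. Put $X=X_-\cup X_+$, and $\operatorname{sgn}(i)=\pm1$ for $i\in X_\pm$. The octants are thereby cut into *blocks* of side $p$, indexed by $X^3$.

Next, cut each of $X_-$ and $X_+$ into $M$ *sections* of $s$ consecutive indices. Let $[i]\in\{1,\dots,s\}$ be the position of $i$ in its section. A *cell* is a product of three sections, so it consists of $s^3$ blocks.

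*2) A Graph on the Sections:* For every $M$, there is a 4-regular bipartite multigraph $\Gamma_0$ with $M$ vertices on each side whose second largest eigenvalue is at most $2\sqrt3$ [21]. We take its two sides to be the sections of $X_-$ and those of $X_+$. Since $4-2\sqrt3\ge1/2$, every real function $z$ on the sections, with mean $\bar z$, satisfies

$$\sum_{\{I,I'\}\in\Gamma_0}(z_I-z_{I'})^2\ge\frac12\sum_I(z_I-\bar z)^2 .\tag{5}$$

Repeat each edge $\Delta/4$ times. This gives a $\Delta$-regular multigraph $\Gamma$ with $P=\Delta M$ edges.

Split each section into $\Delta$ *groups* of $s/\Delta$ indices, one group for each incident edge. Let $e(i)$ be the edge whose group contains $i$. Each edge thus has one group in $X_-$ and one in $X_+$. Each edge $e$ also carries two sign vectors $g_e,h_e\in\{\pm1\}^s$, chosen in Appendix III.

*3) Channels:* Use local coordinates $y\in\{0,\dots,p-1\}^3$ in the block $(i_1,i_2,i_3)$, and read coordinate indices modulo 3. For $t=1,2,3$, put $o_t=tp/4$ and define $\alpha,\alpha'\in\{0,1\}$ by

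$$(-1)^{\alpha}=g_{e(i_t)}([i_{t+1}]),\qquad(-1)^{\alpha'}=h_{e(i_t)}([i_{t+2}]).$$

The block has two *channels of type $t$*, namely the segments

$$\{y_t=o_t,\ y_{t+1}=o_t+\alpha\}\quad\text{and}\quad\{y_t=o_t,\ y_{t+2}=o_t+\alpha'\}.\tag{6}$$

They meet in one voxel, called a *crossing*. Channels of different types are at distance at least $p/4-1$. The position of a channel does not depend on the block index in its own direction, so the channels of successive blocks line up.

A voxel is *free* if it lies in an octant and on no channel, and *void* otherwise. Let $F$ be the set of free voxels. Every void voxel lies on an axis-parallel line of $V$ that is entirely void.

We define $x^0$ as the indicator of the free voxels of the four positive octants, and $x^1$ as the indicator of the free voxels of the four negative octants.

### C. Two Properties of the Construction

For a neighbor offset $\delta$, put $\omega(\delta)=\phi(1/|\delta|)$. By concavity, $1/2\le\omega\le1$, and $\omega=1$ for axis-parallel offsets. Let $\omega_*=\phi(1/\sqrt3)$ and $v^*=(n,n,n)$. Define

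$$T(x)=\sum_{\{v,w\}\subset F}\omega(v-w)\,|x_v-x_w|,\qquad R(x)=\|\mathcal H(x-x^0)\|_1,$$

where the sum is over pairs of neighbors.

The first property, proved in Appendix II, shows that a volume with the right projections pays for every discontinuity inside $F$, even if it uses the channels to shorten its boundary.

**Proposition 2:** For any choice of the sign vectors, $\mathcal Hx^1=\mathcal Hx^0$ and $\Phi(x^1)=\Phi(x^0)+\omega_*$. Moreover, for all $x\in[0,1]^V$,

$$\Phi(x)-\Phi(x^0)\ge\tfrac18T(x)+\omega_*(1-x_{v^*})-CR(x).\tag{7}$$

To measure progress from $x^1$ to $x^0$, set $u_v=x_v$ at the free voxels of the positive octants and $u_v=1-x_v$ at those of the negative octants. Let $u(i_1,i_2,i_3)$ be the value of $u$ at the local origin of the block $(i_1,i_2,i_3)$. Let $\bar u$ be the mean of these values over all blocks. Then $\bar u=0$ for $x^1$ and $\bar u=1$ for $x^0$.

The second property is proved in Appendix III.

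**Proposition 3:** For suitable $\kappa$ and $\Delta$ and all large $s$, the sign vectors can be chosen, independently of $\phi$, so that every $x\in E$ with $5a/12\le\bar u\le7a/12$ satisfies

$$T(x)+R(x)\ge c_L\,s^8/\ln^2s .$$

Theorem 2 follows from these two propositions (see Appendix IV).

Informally, the exponent arises as follows. The crossings print the pattern $g_e\otimes h_e$ on the projection of each group. A column of cells has room in its projection for about $s^2$ such patterns, and so can force about $s^2$ cells to switch together. This gives $n\asymp s^3$. A path must then either misfit the data or split a fixed fraction of the roughly $s^6$ cells, at a cost of about $s^2$ each. The total is $s^8\asymp n^{8/3}$.

## IV. CONSEQUENCES FOR STOCHASTIC CONTINUATION

The following corollaries are proved in Appendix V. The first determines the worst case of the exponent in (3), up to a factor $\ln^2n$.

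**Corollary 1:** Let $\phi$ be the Potts potential. Fix $L$, $\lambda$ and $\sigma$ such that $\lambda\sigma^2$ is rational and at most $c_0a$. Let $D(n)$ be the largest value of $D_U$ when $d$ ranges over the exact axis-parallel projections of the volumes in $E$. Then

$$D(n)=\Omega(n^{8/3}/\ln^2n)\qquad\text{and}\qquad D(n)=O(n^{8/3}).$$

Three acceleration devices are used in [1]. The first is the relaxation (2). The second is Azencott's concave distortion [22], which in the form recommended in [1] is here $\psi(t)=\ln(t-3n^2)$. The third is the restriction of $E$ to Yang's locally bounded space [23], in which each voxel value stays within a prescribed distance of the range of its six neighbors. The example resists all three.

**Corollary 2:** Consider the object of Theorem 2 under condition (4). The following statements hold both on $E$ and on any locally bounded space.

1) The target energy and every relaxed energy, including the convex one, have difficulty at least $b_n$.

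2) If $\lambda$ is fixed, then each of these energies satisfies $D_{\psi\circ U}\ge(1-o(1))b_n$ as $n\to\infty$.

3) For any SC algorithm with single-voxel moves that satisfies the hypotheses of [1, Th. 1], and any nondecreasing cooling schedules, $\mathcal M(N)\ge N^{-1/b_n-o(1)}$ as $N\to\infty$.

4) Start a Metropolis chain with symmetric single-voxel proposals at $x^1$, at a fixed $\beta$ with $\beta\lambda\ge C_L\ln n$. The probability that it visits $x^0$ within $N$ steps is at most $Ne^{-\beta\lambda b_n/2}$.

*Remarks:*

1) The obstruction comes from the single-voxel moves. By (7) and the uniqueness argument of Appendix IV, $x^0$ is the only minimizer of $\Phi$, for $\phi(t)=|t|$, among the $x\in[0,1]^V$ with $\mathcal Hx=\mathcal Hx^0$. Linear programming therefore recovers it from exact data.

2) The constants are very poor, and they deteriorate as $L$ grows. The results are asymptotic and concern the worst case. They do not conflict with the gains observed in [1], and they leave room for relaxation to help when $L$ grows with $n$.

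## V. CONCLUSION

For fixed model parameters and single-voxel moves, the worst-case barrier of Potts reconstruction from three axis-parallel projections is $|V|^{8/9}$, up to a factor $\ln^2|V|$. No operator with $O(|V|^{2/3})$ measurements and bounded columns exceeds this order. In the low-noise regime, no general guarantee for SC with monotone cooling can have a convergence speed exponent larger than $|V|^{-8/9+o(1)}$.

We have not closed the logarithmic gap. We also do not know the exponent for the cone-beam geometry of [1], to which only the upper bound applies.

## APPENDIX I
## PROOFS OF THEOREM 1 AND PROPOSITION 1

Fix $x,y\in E$ and put $U^*=\max\{U(x),U(y)\}$. For $\theta\in[0,1]^V$, let $x^\theta_v=(1-\theta_v)x_v+\theta_vy_v$. We identify a set $A\subset V$ with its indicator, so that $x^A\in E$. Let $\Phi_v$ be half the sum of the terms of $\Phi$ that involve $v$, and define

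$$G(\theta)=\lambda\sum_v\big((1-\theta_v)\Phi_v(x)+\theta_v\Phi_v(y)\big)+\sum_k\sigma_k^{-2}\big\|\mathcal H^{(k)}x^\theta-d^k\big\|_2^2 .$$

This is a convex quadratic function with $G(\mathbf 0)=U(x)$ and $G(\mathbf 1)=U(y)$. Let $\partial A$ be the set of pairs of neighbors with exactly one voxel in $A$. Each term of $\Phi$ lies in $[0,1]$, so

$$U(x^A)\le G(A)+\lambda|\partial A| .\tag{8}$$

**Lemma 1:**

(a) If $\theta$ has at most $k$ coordinates outside $\{0,1\}$, they can be rounded to give a set $A$ with $G(A)\le G(\theta)+k\zeta$.

(b) If $A$ and $A'$ differ in at most $k$ voxels, these voxels can be flipped one at a time while keeping $G\le\max\{G(A),G(A')\}+k\zeta$.

*Proof:* For random $\theta'$, the difference $\mathbb EG(\theta')-G(\mathbb E\theta')$ is the total variance of the vector $(\sigma_k^{-1}\mathcal H^{(k)}x^{\theta'})_k$.

For (a), round the coordinates independently and without bias. Each contributes at most $\zeta$ to the variance.

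For (b), suppose that the current set $S$ differs from $A'$ in $j$ voxels, and flip one of them uniformly at random. The mean of the result is $(1-1/j)\mathbb 1_S+(1/j)\mathbb 1_{A'}$, and the variance is at most $\zeta$. By convexity, some flip gives a value at most $\max\{G(S),G(A')\}+\zeta$. Now iterate. $\square$

Let $2^{h-1}<n\le2^h$. For $0\le\ell\le h$, a *cube of level $\ell$* is a nonempty intersection of $V$ with a dyadic subcube of $\{1,\dots,2^h\}^3$ of side $2^{h-\ell}$. A cube is *frozen* on a segment of $[0,1]^V$ if $\theta\equiv0$ on the cube along the whole segment, or $\theta\equiv1$ on the cube along the whole segment. Otherwise it is *active*.

**Lemma 2:** Let $W\subset\mathbb R^V$ be a subspace of codimension at most $m+1$ that contains $\mathbf 1$. There is a polygonal line from $\mathbf 0$ to $\mathbf 1$ in $W\cap[0,1]^V$ such that, on each of its segments, at most $m+2$ cubes of each level are active.

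*Proof:* Let $\Pi_\ell$ be the polytope of the $\theta\in W\cap[0,1]^V$ that are constant on each cube of level $\ell$.

Suppose that $k$ cubes of level $\ell$ are active on an edge of $\Pi_\ell$. At a relative interior point of the edge, their values lie in $(0,1)$. They can be perturbed within $\Pi_\ell$ in a space of dimension at least $k-m-1$. Since the edge has dimension one, $k\le m+2$.

We show by induction that $\mathbf 0$ and $\mathbf 1$ are joined by edges of $\Pi_\ell$ that have the required property at all levels up to $\ell$. For $\ell=0$, the polytope is itself such an edge.

Let $S_1,\dots,S_j$ be a suitable chain of edges of $\Pi_\ell$. Let $\Sigma_i$ be the face of $\Pi_{\ell+1}$ on which the level-$\ell$ cubes frozen on $S_i$ keep their values. Then $S_i\subset\Sigma_i$. Hence $\Sigma_i\cap\Sigma_{i+1}$ is a nonempty face, and it contains a vertex. Also, $\mathbf 0$ is a vertex of $\Sigma_1$ and $\mathbf 1$ is a vertex of $\Sigma_j$.

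The graph of a polytope is connected, so $\mathbf 0$ and $\mathbf 1$ are joined by edges of the faces $\Sigma_i$. These are edges of $\Pi_{\ell+1}$, so they have the property at level $\ell+1$. They have it at the lower levels because every cube of such a level that is frozen on $S_i$ remains frozen on $\Sigma_i$. $\square$

*Proof of Theorem 1:* Consider the linear map

$$J\theta=\Big(\sum_v\theta_v,\ \ \sum_v\theta_v\big(\Phi_v(y)-\Phi_v(x)\big),\ \ \mathcal H(x^\theta-x)\Big).$$

Its rank is at most $m+2$ and $J\mathbf 1\ne0$. So $W=\{\theta:J\theta\in\mathbb RJ\mathbf 1\}$ has codimension at most $m+1$. If $\theta\in W\cap[0,1]^V$ has mean $t$, then $J\theta=J(t\mathbf 1)$. Therefore $G(\theta)=G(t\mathbf 1)\le U^*$.

Take the polygonal line of Lemma 2. On each of its segments at most $m+2$ voxels are active. Round its vertices by Lemma 1(a), and join consecutive rounded sets by Lemma 1(b). This yields a path of configurations $x^A$ from $x$ to $y$ along which $G(A)\le U^*+2(m+2)\zeta$.

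Each set $A$ on this path agrees with some segment at all voxels frozen on that segment. So a cube that meets both $A$ and $V\setminus A$ is active. If $A\ne V$, it follows that $A$ is a union of children of active cubes. A cube of side $\rho$ has at most $54\rho^2$ boundary pairs, and the children of a cube of level $\ell$ have side less than $n2^{-\ell}$. Hence

$$|\partial A|\le432\,n^2\sum_{\ell\ge0}4^{-\ell}\min\{8^\ell,m+2\}\le C(m+2)^{1/3}n^2 .$$

The theorem follows from (8). $\square$

*Proof of Proposition 1:* There are now numbers $z_1,\dots,z_n$ such that $G(A)=U(x)+\sum_{i\in S}z_i$ whenever $A$ is the union of the slices with index in $S$. Let $\bar z$ be their mean.

Add the slices in cyclic order, starting just after an index at which the partial sums of $z_i-\bar z$ are largest. After $j$ slices, $G\le U(x)+j\bar z\le U^*$. Add the voxels of each slice by Lemma 1(b), at an extra cost of at most $\zeta n^2$.

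Every set that occurs is a cyclic interval of slices together with part of one more slice. So $|\partial A|\le18n^2+26n^2$, and (8) gives the result. $\square$

## APPENDIX II
## PROOF OF PROPOSITION 2

In this appendix, the constants do not depend on $p$.

*Step 1: Equality of the projections.* Consider a line in direction $t$ that meets $F$. It passes through two octants of opposite signs.

Let $t'\ne t$. If the line lies in a plane $y_{t'}=o_{t'}$, it meets the channels of type $t'$ in exactly one voxel per block. Otherwise it misses them. By (6), its intersection with the channels of type $t$ depends on the block index $i_t$ only through $e(i_t)$.

Each edge occurs equally often in $X_-$ and in $X_+$. So the line has the same number of free voxels in both octants, and $\mathcal Hx^0=\mathcal Hx^1$.

*Step 2: Reduction.* Let $\Psi(x)=\sum\omega(v-w)|x_v-x_w|$, summed over all pairs of neighbors in $V$. By concavity, $\Phi\ge\Psi$ on $[0,1]^V$, with equality for binary volumes.

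Put $x^\circ=x\mathbb 1_F$. Since $x\ge0$ and every void voxel lies on a void line,

$$\|x-x^\circ\|_1\le R(x),\qquad R(x^\circ)\le4R(x).\tag{9}$$

Also $\Psi(x)\ge\Psi(x^\circ)-26R(x)$. So we may assume that $x$ vanishes outside $F$. Then

$$\Psi(x)=T(x)+\sum_{v\in F}\mu(v)x_v,$$

where $\mu(v)$ is the sum of $\omega(w-v)$ over the void neighbors $w$ of $v$.

Call a function on $F$ *visible* if it is a sum of three functions, each bounded in absolute value by $C$ and each independent of one coordinate. For visible $\mu'$ and $x$ supported on $F$,

$$|\langle\mu',x-x^0\rangle|\le CR(x).\tag{10}$$

*Step 3: The structure of $\mu$.* Let $v$ be a free voxel of the octant $O$. At the points $v+\delta$, $\delta\in\{-1,0,1\}^3$, the indicator of the void set equals

$$\mathbb 1_V-\mathbb 1_O+\sum_{\mathfrak c}\mathbb 1_{\mathfrak c\cap O}-\mathbb 1_Z .$$

Here $\mathfrak c$ ranges over the infinite lines that carry channels, and $Z$ is the set of crossings.

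Write $\chi_t$ for the indicator of $v_t+\delta_t\notin I_-\cup I_+$. Then $\mathbb 1_O(v+\delta)=\prod_t(1-\chi_t)$. Every term of the expansion except $-\chi_1\chi_2\chi_3$ is independent of some coordinate of $v$. That last term is nonzero only if $v$ is a corner of $O$ and $\delta$ is the outward diagonal.

In the same way, $\mathbb 1_V(v+\delta)$ is visible apart from a term $-1$ at $v=v^*$, $\delta=(1,1,1)$.

If $\mathfrak c$ has direction $t$, then $\mathbb 1_{\mathfrak c\cap O}(v+\delta)=\mathbb 1_{\mathfrak c}(v+\delta)(1-\chi_t)$, and $\mathbb 1_{\mathfrak c}(v+\delta)$ is independent of $v_t$. Summing over $\delta\neq0$ with the weights $\omega(\delta)$, we obtain

$$\mu=\mu_0-f-\omega_*\mathbb 1_{\{v^*\}},\tag{11}$$

where $\mu_0$ is visible and $f$ vanishes except at the following *marked* voxels.

- At the 22 free neighbors of a crossing $z$, $f(v)=\omega(v-z)$.
- At the 8 voxels that surround a channel in a face layer of $O$, $f(v)=\omega(v-z')$. Here $z'$ is the next point of the channel's line outside $O$.
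- At the corners of $O$, $f(v)=-\omega_*$.

Thus $|f|\le1$, and a block contains at most $66+48+1=115$ marked voxels. The sum of $f$ over the block $B=(i_1,i_2,i_3)$ is

$$f(B)=f_0+f_1(\varepsilon_1+\varepsilon_2+\varepsilon_3)-\omega_*\varepsilon_1\varepsilon_2\varepsilon_3 .\tag{12}$$

Here $f_0\in[0,66]$ and $f_1\in[0,16]$ do not depend on $B$, and $\varepsilon_t$ is the indicator that $i_t$ is the first or last index of $X_-$ or $X_+$.

*Step 4: Isoperimetry.* Let $Q$ be a block or an octant. Put $Q^\circ=Q\cap F$, and let $T_Q$ be the part of $T$ that comes from pairs in $Q^\circ$. We claim that, for all $A\subset Q^\circ$,

$$\min\{|A|,|Q^\circ\setminus A|\}\le C\,T_Q(A)^{3/2}.\tag{13}$$

Define $\pi:Q\to Q^\circ$ by $\pi(v)=v$ if $v$ is free, and $\pi(v)=v+\mathbf e_t$ if $v$ is on a channel of type $t$. Here $\mathbf e_t$ is the $t$th unit vector.

The images of two axis neighbors are equal or are neighbors, except for a pair $\{v,v-\mathbf e_t\}$ with $v$ on a channel of type $t$. In that case the images have a common free neighbor in the plane of the channel. So $\pi^{-1}(A)$ has at most $CT_Q(A)$ axis-parallel boundary pairs in $Q$.

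A subset $S$ of a cubic grid $Q$ has at least $c\min\{|S|,|Q\setminus S|\}^{2/3}$ such pairs [24]. This proves (13). In particular, $Q^\circ$ is connected.

*Step 5: A local inequality.* Let $\bar x_Q$ be the mean of $x$ on $Q^\circ$. We claim that, for large $p$ and every block $B$,

$$\Big|\sum_{v\in B^\circ}f(v)(x_v-\bar x_B)\Big|\le\tfrac34T_B(x).\tag{14}$$

By integration over the level sets of $x$, it suffices to treat $x=\mathbb 1_A$. By complementation, we may assume that $0<|A|\le|B^\circ|/2$. The left side is at most 115, so we may also assume that $T_B(A)<154$. Then (13) gives $|A|\le r_0$ for an absolute integer $r_0$.

Take $p$ much larger than $r_0$. Each marked voxel $v$ then has two offsets $\delta$, at least one of them axis-parallel, such that $v+\delta,\dots,v+r_0\delta$ are unmarked voxels of $B^\circ$:

- Next to a crossing $z$ of type $t$, with $v_t\ne z_t$, any $\delta$ with $\delta_t=v_t-z_t$ will do.
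- Next to such a crossing, with $v_t=z_t$, take the two axis directions in the plane of the channels that point away from $z$.
- Next to a channel voxel $z$ in a face layer, take the inward normal $\mathbf n$ and $\mathbf n+v-z$.
- At a corner, take two inward axis directions.

If $v\in A$, each of these two rays leaves $A$, because $|A|\le r_0$. The first pair $(w,w+\delta)$ at which it does so determines $\delta$. It also determines $v$, which is the first marked voxel among $w,w-\delta,\dots$. So all these boundary pairs are distinct. The two pairs of each $v$ have total weight at least $3/2$, and therefore $A$ contains at most $\frac23T_B(A)$ marked voxels.

The left side of (14) is thus at most $\frac23T_B(A)+115r_0/|B^\circ|$. Since $T_B(A)\ge1/2$, this proves (14) for large $p$.

*Step 6: Conclusion.* For a block $B$ in the octant $O$, we have

$$|\bar x_B-\bar x_O|\le Cp^{-2}T_O(x).\tag{15}$$

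Indeed, it again suffices to take $x=\mathbb 1_A$ with $|A|\le|O^\circ|/2$. Both means then lie between $0$ and $\min\{1,|A|/|B^\circ|\}\le(|A|/|B^\circ|)^{2/3}$, and (13) applies.

Sum (14) over all blocks and insert (12). In the last term of (12), replace $\bar x_B$ by $\bar x_O$ for the eight corner blocks of each octant. By (15), this costs at most $T(x)/8$ for large $p$, and we now fix such a $p$. We obtain $|\langle f-\mu_1,x\rangle|\le\frac78T(x)$, where

$$\mu_1=\frac{f_0+f_1(\varepsilon_1+\varepsilon_2+\varepsilon_3)}{|B^\circ|}-\frac{8\omega_*}{|O^\circ|}.$$

All blocks have the same number of free voxels, so $\mu_1$ is visible. By (11),

$$\big|\Psi(x)-T(x)-\langle\mu_0-\mu_1,x\rangle+\omega_*x_{v^*}\big|\le\tfrac78T(x).\tag{16}$$

We have $T(x^0)=T(x^1)=0$, $x^0_{v^*}=1$ and $x^1_{v^*}=0$. Comparing (16) at $x$ and at $x^0$, and using (10), gives (7). Taking $x=x^1$, for which $R=0$, gives $\Phi(x^1)-\Phi(x^0)=\omega_*$. $\square$

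## APPENDIX III
## PROOF OF PROPOSITION 3

We use three standard facts about independent uniform signs [25], [26].

- (Hypercontractivity.) A polynomial $Z$ of degree two satisfies $\|Z\|_q\le(q-1)\|Z\|_2$ for $q\ge2$.
- (Khintchine's inequality.) A linear form $Z$ satisfies $\mathbb E|Z|\ge\|Z\|_2/\sqrt2$.
- (Talagrand's inequality.) A convex function $Z$ with Euclidean Lipschitz constant $K_0$ satisfies $\mathbb P(|Z-\mathbb EZ|\ge t)\le Ce^{-ct^2/K_0^2}$.

For a function $f$ on a discrete square or cube of side $\rho$, let $\operatorname{tv}(f)$ be the sum of its absolute differences over axis neighbors. Averaging over one coordinate at a time gives

$$\|f-\bar f\|_1\le\rho\operatorname{tv}(f).\tag{17}$$

The same bound holds with a median in place of the mean $\bar f$, since a median minimizes the left side.

Put $\gamma=a^2/54$. For a function $z$ on the sections, let $\nabla_ez$ be its value at the end of $e$ in $X_+$ minus its value at the end in $X_-$. Variances of functions on sections or cells refer to the uniform distribution. The $\ell^1$ norm of a matrix is taken entrywise.

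**Lemma 3:** One can choose $\kappa$ and $\Delta$, depending only on $L$, so that for all large $s$ there are sign vectors with the following properties.

(a) For every dyadic square $Q\subset\{1,\dots,s\}^2$ of side $\rho$, and every $\xi\in\mathbb R^P$,
$$\Big\|\sum_e\xi_e\,g_e\otimes h_e\Big\|_{\ell^1(Q)}\le36\rho\,\|\xi\|_1\ln s+6\rho^3\|\xi\|_\infty .$$

(b) For every $\Lambda$-valued function $z$ on the sections with variance at least $\gamma$,
$$\Big\|\sum_e(\nabla_ez)\,g_e\otimes h_e\Big\|_1\ge25s^3 .$$

*Proof:* The value of $\kappa$ is fixed below, independently of $\Delta$. We then take $\Delta$ so large that $\gamma\kappa\Delta\ge10^4$, that is, $\gamma P\ge10^4s^2$. For large $s$ we have $s^2\le P\le s^3$. Choose all the signs independently and uniformly.

(a) Fix $Q$ and $\chi\in\{\pm1\}^Q$. Let $Z_e=\sum_{(j,k)\in Q}\chi_{jk}g_e(j)h_e(k)$. These variables are independent, and $\|Z_e\|_2=\rho$. By hypercontractivity, $\|Z_e\|_q\le q\rho$ for all integers $q\ge1$. Since $q^q/q!\le3^q$, expanding the exponential gives $\mathbb E\exp(|Z_e|/6\rho)\le2$. Hence

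$$\mathbb E\exp\sum_e\Big(\frac{|Z_e|}{6\rho}-\ln P\Big)^+\le\Big(1+\frac2P\Big)^P\le8 .$$

The sum in the exponent therefore exceeds $\rho^2+3\ln s$ with probability at most $8\exp(-\rho^2)s^{-3}$. There are at most $2s^2$ dyadic squares, and $2^{\rho^2}$ choices of $\chi$ for each. So with probability at least $1-16/s$, for all $Q$, $\chi$ and $\xi$,

$$\sum_e|\xi_e||Z_e|\le6\rho\big(\|\xi\|_1\ln P+\|\xi\|_\infty(\rho^2+3\ln s)\big).$$

Maximizing over $\chi$, and using $\ln P\le3\ln s$ and $\|\xi\|_\infty\le\|\xi\|_1$, gives (a).

(b) Let $\mathbf g$ and $\mathbf h$ be the $s\times P$ matrices with columns $g_e$ and $h_e$. In the Frobenius norm,

$$\mathbb E\|\mathbf g\mathbf g^{\mathsf T}-P\,\mathrm{Id}\|_F^2=s(s-1)P\le P^2 .$$

So with probability at least $8/9$, the operator norm of $\mathbf g$ is at most $2\sqrt P$. Condition on such a $\mathbf g$.

Fix $z$ and put $\xi_e=\nabla_ez$. Then $\|\xi\|_\infty\le1$, and (5) gives

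$$\|\xi\|_2^2\ge\frac\Delta4\cdot\frac12\cdot2M\gamma=\frac{\gamma P}4\ge2500s^2 .$$

The function $\mathbf h\mapsto\|\mathbf g\operatorname{diag}(\xi)\mathbf h^{\mathsf T}\|_1$ is convex, with Lipschitz constant at most $2s\sqrt P$. By Khintchine's inequality, its mean is at least $s^2\|\xi\|_2/\sqrt2$. By Talagrand's inequality, it is at least $s^2\|\xi\|_2/2\ge25s^3$, except with probability at most $C\exp(-c\gamma s^2)$.

There are at most $L^{2M}=\exp(2\kappa s^2\ln L)$ functions $z$. If $\kappa\le c\gamma/(4\ln L)$, the union bound tends to zero. So (a) and (b) hold together with positive probability. $\square$

Fix such sign vectors, and let $x\in E$. For $(j,k)\in X^2$, define

$$Y(j,k)=\sum_{i\in X}\operatorname{sgn}(i)\,g_{e(i)}([j])\,h_{e(i)}([k])\,u(i,j,k).$$

**Lemma 4:** $\|Y\|_1\le4R(x)+3T(x)$.

*Proof:* The volume $x^\circ-x^1$ vanishes outside $F$. On $F$, it equals $u$ times the sign of the octant.

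Consider the four lines in direction 1 through the blocks $(\cdot,j,k)$ with local coordinates $(y_2,y_3)=(o_1+l,o_1+l')$, where $l,l'\in\{0,1\}$. Add the four line sums of $x^\circ-x^1$ with the signs $(-1)^{l+l'}$. These lines meet only channels of type 1.

In a block $B=(i,j,k)$, each layer $y_1\ne o_1$ contributes an alternating sum over a square of four free voxels. Together these layers contribute at most $T_B(x)$ in absolute value.

In the layer $y_1=o_1$, the only free voxel $v$ among the four has $(l,l')=(1-\alpha,1-\alpha')$. Its sign is

$$(-1)^{\alpha+\alpha'}=g_{e(i)}([j])\,h_{e(i)}([k]).$$

Moreover, $|u_v-u(i,j,k)|\le2T_B(x)$, since $B^\circ$ is connected and $\omega\ge1/2$.

So the signed sum of the four line sums differs from $\operatorname{sgn}(j)\operatorname{sgn}(k)Y(j,k)$ by at most $3\sum_iT_{(i,j,k)}(x)$. Sum over $(j,k)$, and use $\mathcal Hx^1=\mathcal Hx^0$ and (9). $\square$

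Let $\hat u(I,J,K)\in\Lambda$ be a median of the block values $u(i,j,k)$ on the cell $I\times J\times K$. For sections $J$ and $K$, let $\tau_{JK}$ be the sum over $I$ of $\operatorname{tv}(u)$ on these cells. The segments that join the origins of adjacent blocks of a cell are free, and no two of them share a pair of neighbors. Hence

$$\sum_{J,K}\tau_{JK}\le T(x).\tag{18}$$

**Lemma 5:** If $z=\hat u(\cdot,J,K)$ has variance at least $\gamma$, then

$$\|Y\|_{\ell^1(J\times K)}\ge s^4/\Delta-C\tau_{JK}\ln^2s .$$

*Proof:* Identify $J\times K$ with $\{1,\dots,s\}^2$, and write $\tau=\tau_{JK}$. Let $f_e(j,k)\in[-1,1]$ be the mean of $u(\cdot,j,k)$ over the group of $e$ in $X_+$, minus its mean over the group of $e$ in $X_-$. On $J\times K$,

$$Y=\frac s\Delta\sum_e(g_e\otimes h_e)\,f_e,\tag{19}$$

where the product is pointwise. The groups partition $X$, and each has $s/\Delta$ elements. So the triangle inequality, together with (17) on each cell, gives

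$$\sum_e\operatorname{tv}(f_e)\le\frac\Delta s\,\tau,\qquad\sum_e\|f_e-\nabla_ez\|_1\le\Delta\tau.\tag{20}$$

For $\rho=1,2,4,\dots,s$, let $f_e^\rho$ be obtained by averaging $f_e$ over the dyadic squares of side $\rho$. Let $f_e^{2s}$ be the constant $\nabla_ez$, and put $w_e^\rho=f_e^\rho-f_e^{2\rho}$. Then

$$f_e=\nabla_ez+\sum_{\rho\le s}w_e^\rho .$$

The function $w_e^\rho$ is constant on the dyadic squares of side $\rho$, and $|w^\rho_e|\le2$. It is an average of $f_e-f_e^{2\rho}$, so $\|w_e^\rho\|_1\le\|f_e-f_e^{2\rho}\|_1$. For $\rho<s$, use (17) and the first bound in (20). For $\rho=s$, use the second bound. In both cases,

$$\sum_e\|w_e^\rho\|_1\le2\rho\Delta\tau/s .$$

Apply Lemma 3(a) on each of the $(s/\rho)^2$ squares of side $\rho$, with $\xi_e$ equal to the value of $w_e^\rho$ on that square. The norms $\|\xi\|_1$ add up to $\rho^{-2}\sum_e\|w_e^\rho\|_1$. Therefore

$$\Big\|\sum_e(g_e\otimes h_e)\,w_e^\rho\Big\|_1\le72\,\frac{\Delta\tau}s\ln s+12s^2\rho .$$

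The sum of these bounds over $\rho$ is at most $C(\Delta\tau/s)\ln^2s+24s^3$. By Lemma 3(b), the constant terms $\nabla_ez$ contribute a matrix of norm at least $25s^3$. The lemma follows from (19). $\square$

*Proof of Proposition 3:* We may assume that $T(x)\le s^8/\ln^2s$. By (17) and (18), the mean of $\hat u$ over all cells differs from $\bar u$ by at most

$$\frac{sT(x)}{(2Ms)^3}\le\frac1{8\kappa^3\ln^2s},$$

which is at most $a/12$ for large $s$. This mean therefore lies in $[a/3,2a/3]$. Since $\hat u$ takes its values in $a\mathbb Z$, its variance is at least $a^2/9=6\gamma$.

By the Efron–Stein inequality [26], the variance of $\hat u$ is at most the sum, over the three directions, of its mean variance along the columns of cells in that direction. So in some direction the mean variance is at least $2\gamma$. The construction is invariant under cyclic permutations of the coordinates, and we may assume that this is direction 1.

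All variances are at most one. Hence at least $\gamma(2M)^2$ columns $(J,K)$ have variance at least $\gamma$. Summing Lemma 5 over these columns, and using (18) and Lemma 4, gives

$$4\gamma\kappa^2s^8/\Delta\le4R(x)+3T(x)+CT(x)\ln^2s .$$

This proves the proposition. $\square$

## APPENDIX IV
## PROOF OF THEOREM 2

By the choice of $s$, we have $s\le n$ and $Ms=\kappa s^3>(n-2)/(16p)$. So the constant in $b_n$ can be chosen such that, for large $n$, the bound of Proposition 3 is at least $8(b_n+1)$.

A single-voxel move changes $\bar u$ by at most $|X|^{-3}\le a/6$. Hence every path from $x^1$ to $x^0$ meets the set

$$\mathcal S=\{x\in E:\ T(x)+R(x)\ge8(b_n+1)\}.$$

Let $x\in E$ and $r=\mathcal H(x-x^0)$, so that $R(x)=\|r\|_1$. By (7), there is an absolute constant $C_1$ such that

$$U(x)-U(x^0)\ge\frac\lambda8\big(T(x)+R(x)\big)+\lambda\omega_*(1-x_{v^*})+\Xi,\tag{21}$$

where

$$\Xi=\sigma^{-2}\big(\|r\|_2^2-2\langle r,\eta\rangle\big)-C_1\lambda\|r\|_1 .$$

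Also, by Proposition 2, $U(x^1)-U(x^0)=\lambda\omega_*\in(0,\lambda]$.

For part 1, we use $2\langle r,\eta\rangle\le\frac12\|r\|_2^2+2\|\eta\|_2^2$. For each of the $3n^2$ entries of $r$, we also have

$$C_1\lambda|r_i|\le\frac{r_i^2}{2\sigma^2}+\frac{C_1^2\lambda^2\sigma^2}2 .$$

Thus $\Xi\ge-C\lambda^2\sigma^2n^2-2\sigma^{-2}\|\eta\|_2^2$. Applying (21) on $\mathcal S$ proves part 1.

For part 2, take $c_0=1/(2C_1)$. The entries of $r$ lie in $a\mathbb Z$, so $\|r\|_2^2\ge a\|r\|_1$. Under (4), we have $2\langle r,\eta\rangle\le\frac a2\|r\|_1$, and so $\Xi\ge0$. Applying (21) on $\mathcal S$ gives the bound on $H_U$.

Finally, suppose that $U(x)\le U(x^0)$. By (21), $T(x)=R(x)=0$ and $x_{v^*}=1$. Then $x$ vanishes outside $F$ by (9), and $u$ is constant on the free voxels of each octant by connectedness.

Two octants that differ in one sign are crossed by a line through block origins, which has $\nu$ free voxels in each of them. The sum of $x-x^1$ along this line is zero, so the two constants agree. Hence $u\equiv u_{v^*}=1$, that is, $x=x^0$. $\square$

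## APPENDIX V
## PROOFS OF COROLLARIES 1 AND 2

*Proof of Corollary 1:* The lower bound is part 2 of Theorem 2 with $\eta=0$.

For exact data, $\sigma^2U$ takes its values in $\lambda\sigma^2\mathbb Z+a^2\mathbb Z$. This is a discrete subgroup of $\mathbb R$ that does not depend on $n$. So the denominators in the definition of $D_U$ are bounded away from zero. The numerators are at most $B_U$, which is $O(n^{8/3})$ by Theorem 1. $\square$

*Proof of Corollary 2:* In both $x^0$ and $x^1$, every voxel has an axis neighbor with the same value. Both volumes therefore belong to every locally bounded space. Restricting the state space only removes paths, so part 2 of Theorem 2 remains valid there. This gives statement 1, and (3) then gives statement 3.

For statement 2, each block of a positive octant contributes at least 1 to $\Phi(x^0)$. So $U_{\min}\ge4\lambda(Ms)^3\ge c\lambda n^3$. Put $u_0=U_{\min}-3n^2$. Then $u_0>0$ for large $n$, and $b_n/u_0\to0$. Since $\psi$ is increasing, $H_{\psi\circ U}=\psi\circ H_U$. Hence

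$$D_{\psi\circ U}\ge\frac{\ln\big(1+\lambda b_n/(u_0+\lambda)\big)}{\ln(1+\lambda/u_0)}=(1-o(1))\,b_n .$$

For statement 4, reversibility and (21) give, at every time $t$,

$$\mathbb P(X_t=x)\le e^{-\beta(U(x)-U(x^1))}\le\exp\Big(-\beta\lambda\Big(\frac{T(x)+R(x)}8-1\Big)\Big).$$

A configuration is determined by one free value in each octant, its nonzero jumps across pairs in $F$, and its nonzero values at void voxels. Each such jump contributes at least $a/2$ to $T$. By (9), there are at most $R/a$ such void voxels. So at most $L^8(27Ln^3)^{2L(k+1)}$ configurations satisfy $T+R<k+1$. It follows that

$$\mathbb P(X_t\in\mathcal S)\le\sum_{k\ge8b_n+7}L^8(27Ln^3)^{2L(k+1)}e^{-\beta\lambda(k/8-1)}\le e^{-\beta\lambda b_n/2}$$

when $\beta\lambda\ge C_L\ln n$ and $n$ is large. The chain must visit $\mathcal S$ before it visits $x^0$, and a union bound over $1\le t\le N$ completes the proof. $\square$
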